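# Saturated Conditional Independence with Incomplete Random Variables: Completeness from a Single Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Link (2014) proved that four inference rules axiomatize the pure implication of saturated conditional independence statements when data may be missing. Their proof starts from an earlier completeness theorem for fixed sets of random variables and rewrites its inferences into a normal form. A short proof from the definitions is given that needs neither step. It tests an implication on models in which two variables show the same fair coin, the condition is constant, and all other data is missing. Each test exposes a premise that separates the two variables, and the implied statement is assembled from these premises by unions and differences. The earlier completeness theorem and the normal form follow as by-products, as does a linear-time decision procedure.

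## 1 INTRODUCTION

Conditional independence allows a joint distribution to be stored and processed in small parts [Dawid (1979); Pearl (1988)]. One therefore wants to know which independence statements follow from given ones. For saturated conditional independence (SCI) statements, which involve all random variables, finitely many inference rules answer this question [Geiger and Pearl (1993)]. Link (2013a) obtained such rules for *incomplete* random variables, whose values may be missing.

Koehler and Link (2014) then dropped the assumption that the set $V$ of all variables is known. They write $I(Y\mid X)$ to say that, given $X$, the set $Y$ is independent of all other variables, and call an implication *pure* if it holds whatever those variables are. In their burglary example, $I(sb\mid a)$ implies $I(r\mid a)$ over $V=\{a,b,r,s\}$. The implication is not pure, because it fails in the following model, where $-$ marks a missing value:

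| $a$ | $r$ | $e$ | $b$ | $s$ | $P$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0 | 0 | 0 | $-$ | $-$ | $1/2$ |
| 0 | 1 | 1 | $-$ | $-$ | $1/2$ |

Their main result (Thm. 12) is that triviality, weak union, union and difference axiomatize pure implication. The proof has three layers. It imports the completeness theorem of Link (2013a). It then moves all uses of a symmetry rule to the end of an inference, by an induction with four cases, one of which has four subcases. Finally, two syntactic lemmata control the variables that occur in an inference.

The present paper rests on the observation that counterexamples of the shape displayed above always suffice. This removes all three layers.

**Contribution.** Section 2 gives the definitions and checks soundness. Section 3 contains the completeness argument, which consists of two short lemmata. Section 4 concludes the main theorem in full, together with the reduction of pure implication to implication over one additional variable. Section 5 reads off the results for fixed $V$ from the same lemmata, and Section 6 gives the algorithm. No proof uses a result from the literature. Section 7 credits the ideas used and compares the argument with earlier ones, and Section 8 concludes.

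## 2 IMPLICATION AND INFERENCE

The definitions are those of Koehler and Link (2014). Random variables come from a countably infinite set. All sets of variables and of statements below are finite, and $XY$ stands for $X\cup Y$.

A *probability model* $(V,dom,P)$ over $V$ gives each $v\in V$ a finite domain $dom(v)$ that contains the *marker* $-$, and has a distribution $P$ on the product of these domains. An assignment of values to a set of variables is *complete* if it does not use the marker. The empty set has one assignment, which is complete and has probability one.

An *SCI statement* is an expression $I(Y\mid X)$ with disjoint $X$ and $Y$. It is *over* $V$ if $XY\subseteq V$. A model over $V$ *satisfies* such a statement if

$$P(\mathbf x,\mathbf y,\mathbf r)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf r) \tag{1}$$

for all complete assignments $\mathbf x$ of $X$, all assignments $\mathbf y$ of $Y$, and all assignments $\mathbf r$ of $V-XY$. In words, $Y$ and $V-XY$ are independent given any complete $\mathbf x$ of positive probability. Equivalently, for each complete $\mathbf x$ there is a factorization $P(\mathbf x,\mathbf y,\mathbf r)=f(\mathbf y)g(\mathbf r)$.

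Let $\Sigma\cup\{\varphi\}$ be a set of SCI statements, and let $V_{\Sigma\cup\{\varphi\}}$ be the set of variables occurring in it. For $V\supseteq V_{\Sigma\cup\{\varphi\}}$, we say that $\Sigma$ *$V$-implies* $\varphi$, written $\Sigma\models_V\varphi$, if all models over $V$ that satisfy $\Sigma$ satisfy $\varphi$. If this holds for every such $V$, then $\Sigma$ *purely implies* $\varphi$, written $\Sigma\models\varphi$.

We write $\Sigma\vdash_{\mathfrak C}\varphi$ if $\varphi$ can be inferred from $\Sigma$ by finitely many applications of the rules in Table 1.

**Table 1: The System $\mathfrak C$**

$$
\begin{array}{cc}
\dfrac{}{I(\emptyset\mid X)} & \dfrac{I(Y\mid X)}{I(Y-Z\mid XZ)}\\[2ex]
(\text{triviality, }\mathcal T) & (\text{weak union, }\mathcal W)\\[2ex]
\dfrac{I(Y\mid X)\quad I(Z\mid X)}{I(YZ\mid X)} & \dfrac{I(Y\mid X)\quad I(Z\mid X)}{I(Y-Z\mid X)}\\[2ex]
(\text{union, }\mathcal U) & (\text{difference, }\mathcal D)
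\end{array}
$$

Soundness is routine. We include it so that nothing is left to citation.

**Proposition 1** *If $\Sigma\vdash_{\mathfrak C}\varphi$, then $\Sigma\models\varphi$.*

**Proof** Take a model of $\Sigma$ over $V\supseteq V_{\Sigma\cup\{\varphi\}}$. Adjoining constant variables does not affect (1), so we may assume that all statements in the inference are over $V$. We check that each rule preserves satisfaction. For $\mathcal T$ this is clear.

For $\mathcal W$, a complete assignment of $XZ$ restricts to a complete assignment $\mathbf x$ of $X$ and fixes some arguments of the factors $f$ and $g$ that belong to $\mathbf x$. What remains is a function of $Y-Z$ times a function of $V-XYZ$.

For $\mathcal U$ and $\mathcal D$, let $p=P(\cdot\mid\mathbf x)$ for a complete $\mathbf x$ of positive probability. Split $V-X$ into $A=Y\cap Z$, $B=Y-Z$, $C=Z-Y$ and $D=V-XYZ$. Then

$$p(\mathbf a,\mathbf b,\mathbf c,\mathbf d)=p(\mathbf a,\mathbf b)\,p(\mathbf c,\mathbf d)=p(\mathbf a)\,p(\mathbf b)\,p(\mathbf c)\,p(\mathbf d).$$

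The first equality is $I(Y\mid X)$. The second holds because $I(Z\mid X)$ makes $AC$ independent of $BD$, hence $A$ of $B$ and $C$ of $D$. Grouping the four factors gives both $I(ABC\mid X)$ and $I(B\mid X)$. ∎

## 3 SEPARATING PAIRS

A set *separates* two variables if it contains exactly one of them. We apply this notion to the sets that a single use of weak union produces from $\Sigma$.

**Definition 2** *Let $\Sigma\cup\{I(Y\mid X)\}$ be a set of SCI statements over $V$, and put*

$$\mathcal F=\{\,Z-X \;:\; I(Z\mid W)\in\Sigma,\ W\subseteq X\,\}.$$

*We call $I(Y\mid X)$* separated in $V$ *if for all $u\in Y$ and $v\in V-XY$ some member of $\mathcal F$ separates $u$ and $v$. We call it* covered *if every $u\in Y$ lies in some member of $\mathcal F$.*

Both lemmata use this notation. The first contains all the probability needed for completeness.

**Lemma 3** *If $\Sigma\models_V I(Y\mid X)$, then $I(Y\mid X)$ is separated in $V$.*

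**Proof** Let $u\in Y$ and $v\in V-XY$. Consider this model with domains $\{0,1,-\}$:

| $X$ | $u$ | $v$ | all other variables | $P$ |
|:-:|:-:|:-:|:-:|:-:|
| $0\cdots0$ | 0 | 0 | $-\cdots-$ | $1/2$ |
| $0\cdots0$ | 1 | 1 | $-\cdots-$ | $1/2$ |

It violates $I(Y\mid X)$, since (1) reads $1/2=1/4$ at the first row. Hence it violates some $I(Z\mid W)\in\Sigma$.

The set $W$ contains none of the missing variables, or it would have no complete assignment of positive probability. It contains neither $u$ nor $v$, or conditioning on it would make every variable constant. Thus $W\subseteq X$. Moreover, $Z$ separates $u$ and $v$, or one of $Z$ and $V-WZ$ would be constant. So $Z-X$ lies in $\mathcal F$ and separates $u$ and $v$. ∎

The second lemma contains all the syntax.

**Lemma 4** *If $I(Y\mid X)$ is covered and separated in $V$, then $\Sigma\vdash_{\mathfrak C}I(Y\mid X)$ by an inference that uses only statements over $V$.*

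**Proof** Call $B\subseteq V-X$ *derivable* if $I(B\mid X)$ has such an inference. By $\mathcal T$ and $\mathcal W$, the empty set and the members of $\mathcal F$ are derivable. By $\mathcal U$ and $\mathcal D$, so are unions and differences of derivable sets.

Let $u\in Y$. Since $u$ lies in a member of $\mathcal F$, there is a minimal derivable set $B$ containing $u$. Suppose that $v\in B-Y$, and let $F\in\mathcal F$ separate $u$ and $v$. One of the derivable sets $B-F$ and $B\cap F=B-(B-F)$ contains $u$ but not $v$, which contradicts minimality. So $u\in B\subseteq Y$. Therefore $Y$ is a finite union of derivable sets, and is derivable. ∎

## 4 PURE IMPLICATION

One unused variable turns separation into covering. This gives the main theorem.

**Theorem 5** *The system $\mathfrak C$ is sound and complete for the pure implication of SCI statements under incomplete random variables. More precisely, for every set $\Sigma\cup\{\varphi\}$ of SCI statements and every $V\supsetneq V_{\Sigma\cup\{\varphi\}}$, the following are equivalent:*

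1. *$\Sigma\vdash_{\mathfrak C}\varphi$,*
2. *$\Sigma\models\varphi$,*
3. *$\Sigma\models_V\varphi$,*
4. *$\varphi$ is separated in $V$.*

**Proof** Proposition 1 leads from *1* to *2*, the definition of pure implication from *2* to *3*, and Lemma 3 from *3* to *4*. Assume *4*, let $\varphi=I(Y\mid X)$, and pick $v_0\in V-V_{\Sigma\cup\{\varphi\}}$. No member of $\mathcal F$ contains $v_0$, so a member that separates $u\in Y$ from $v_0$ contains $u$. Thus $\varphi$ is covered, and Lemma 4 gives *1*. ∎

A set $V$ as in the theorem always exists. The equivalence of *1* and *2* is (Koehler and Link, 2014, Thm. 12), and that of *2* and *3* is their Thm. 14.

**Example 6** *Let $\Sigma=\{I(sb\mid a),I(b\mid a)\}$ and $V=\{a,b,e,r,s\}$. For the condition $a$ we have $\mathcal F=\{sb,b\}$. The set $b$ separates $s$ from $b$, and $sb$ separates $s$ from $e$ and from $r$. Hence $\Sigma\models I(s\mid a)$. No member of $\mathcal F$ separates $r$ from $e$, so $\Sigma\not\models I(r\mid a)$. For this pair, the model of Lemma 3 is the one in the introduction.*

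## 5 FIXED SETS OF RANDOM VARIABLES

The results on which the original proof depends now follow from the same lemmata. The *$V$-symmetry rule* $\mathcal S_V$ infers $I(V-XY\mid X)$ from $I(Y\mid X)$. It preserves satisfaction in models over $V$, since (1) is symmetric in $\mathbf y$ and $\mathbf r$.

**Theorem 7** *Let $\Sigma\cup\{I(Y\mid X)\}$ be a set of SCI statements over $V$. Then $\Sigma\models_V I(Y\mid X)$ if and only if $\Sigma\vdash_{\mathfrak C}I(Y\mid X)$ or $\Sigma\vdash_{\mathfrak C}I(V-XY\mid X)$. The inference can be chosen to use only statements over $V$.*

**Proof** Sufficiency follows from Proposition 1 and the soundness of $\mathcal S_V$. For necessity, Lemma 3 shows that $I(Y\mid X)$ is separated in $V$, and then so is $I(V-XY\mid X)$. If neither statement were covered, some $u\in Y$ and some $v\in V-XY$ would lie in no member of $\mathcal F$, and no member would separate them. So Lemma 4 applies to one of the two statements. ∎

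Thus $\mathfrak C\cup\{\mathcal S_V\}$ axiomatizes $V$-implication, and every inference in this system can be replaced by one that uses $\mathcal S_V$ in the last step or not at all. This yields (Koehler and Link, 2014, Thms. 5 and 7).

Furthermore, $Y-Z$ is the complement of $(V-XY)\cup Z$ in $V-X$, so $\mathcal D$ can be simulated by $\mathcal S_V$ and $\mathcal U$. Hence $\{\mathcal T,\mathcal W,\mathcal U,\mathcal S_V\}$ also axiomatizes $V$-implication. This is the theorem of Link (2013a), in the form of (Koehler and Link, 2014, Prop. 1).

## 6 ALGORITHM & COMPLEXITY

Koehler and Link (2014, Thm. 18) decide pure implication in almost linear time, using database dependencies and the algorithm of Galil (1982). Separation can be tested directly by partition refinement, a standard technique [Paige and Tarjan (1987)]. We assume a unit-cost random access machine and input variables numbered $1,\dots,m$.

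**Theorem 8** *Whether $\Sigma\models I(Y\mid X)$ can be decided in time linear in the length of the input.*

**Proof** Let $V=\{1,\dots,m+1\}$. Mark the elements of $X$, and compute $\mathcal F$ in one pass over $\Sigma$. Maintain a partition of $V-X$, initially with one block. Blocks are doubly linked lists, and each variable points to its block.

Process each $F\in\mathcal F$ by moving every element of $F$ from its block to a companion block, which is created when $F$ first touches that block. Discard blocks that become empty. This takes time $O(1+|F|)$.

In the end, two variables share a block exactly when no member of $\mathcal F$ separates them. By Theorem 5, the implication holds exactly when no block meets both $Y$ and $V-XY$. One more pass checks this. ∎

## 7 RELATED WORK

The system $\mathfrak C$ and its completeness for pure implication are due to Koehler and Link (2014). We know of no other proof of that theorem. The passage from fixed to undetermined universes goes back to Biskup (1980) for multivalued dependencies. Link (2006) treated it for the dependencies with null values of Lien (1982), and Biskup, Hartmann, and Link (2012) treated it for SCI statements without missing data.

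The ingredients of Section 3 have precedents. Counterexamples with two rows are classical [Sagiv et al. (1981)], and are used with markers by Hartmann and Link (2012) and Link (2013a). Both introductory examples of Koehler and Link (2014) are instances of the model in Lemma 3, although they play no part in the completeness proof there. The minimal sets in Lemma 4 are atoms of a finite ring of sets, familiar as blocks of the dependency basis [Beeri, Fagin, and Howard (1977)].

The traditional completeness argument first develops that basis, builds a counterexample from it, and then uses the inference rules to verify that the counterexample satisfies $\Sigma$. The model in Lemma 3 does not depend on $\Sigma$, and its analysis involves no inference rule. Since only two variables vary, a violated premise can be recognized by inspection.

Reductions to pairs of variables are known for complete data. Niepert, Van Gucht, and Gyssens (2008) decompose a statement into witness pairs. Closest to Lemma 3 is the proof of (Kenig and Suciu, 2022, Thm. 4.4), which extracts a premise from $\Sigma$ by evaluating an implication on a two-row distribution. Both arguments continue with an induction over conditioning sets, based on contraction or the chain rule. Contraction fails for incomplete variables, so they do not carry over. In Lemma 3 the marker forces the extracted premise to separate the chosen pair, and no such induction is needed.

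The marker is essential here. Without missing data, $I(sb\mid a)$ and $I(s\mid ar)$ imply $I(s\mid a)$ over $\{a,b,r,s\}$ by contraction, although $\mathcal F=\{sb\}$ does not separate $s$ from $b$.

## 8 CONCLUSION

Under incomplete random variables, $I(Y\mid X)$ is $V$-implied exactly when each variable of $Y$ is separated from each variable of $V-XY$ by a premise whose condition lies in $X$. A single coin shows that this is necessary. Unions and differences, followed by at most one use of symmetry, show that it is sufficient. When $V$ contains an unused variable, symmetry is not needed, and this is the axiomatization of pure implication.

## References

Beeri, C.; Fagin, R.; and Howard, J. H. 1977. A complete axiomatization for functional and multivalued dependencies in database relations. In *SIGMOD*, 47–61.

Biskup, J. 1980. Inferences of multivalued dependencies in fixed and undetermined universes. *Theor. Comput. Sci.* 10(1):93–106.

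Biskup, J.; Hartmann, S.; and Link, S. 2012. Probabilistic conditional independence under schema certainty and uncertainty. In *SUM*, 365–378.

Dawid, A. P. 1979. Conditional independence in statistical theory. *J. Royal Statistical Society B* 41(1):1–31.

Galil, Z. 1982. An almost linear-time algorithm for computing a dependency basis in a relational database. *J. ACM* 29(1):96–102.

Geiger, D., and Pearl, J. 1993. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* 21(4):2001–2021.

Hartmann, S., and Link, S. 2012. The implication problem of data dependencies over SQL table definitions: axiomatic, algorithmic and logical characterizations. *ACM Trans. Database Syst.* 37(2):Article 13.

Kenig, B., and Suciu, D. 2022. Integrity constraints revisited: from exact to approximate implication. *Log. Methods Comput. Sci.* 18(1). arXiv:1812.09987.

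Koehler, H., and Link, S. 2014. Saturated conditional independence with fixed and undetermined sets of incomplete random variables. In *UAI*.

Lien, E. 1982. On the equivalence of database models. *J. ACM* 29(2):333–362.

Link, S. 2006. On the logical implication of multivalued dependencies with null values. In *CATS*, 113–122.

Link, S. 2013a. Reasoning about saturated conditional independence under uncertainty: axioms, algorithms, and Levesque's situations to the rescue. In *AAAI*.

Niepert, M.; Van Gucht, D.; and Gyssens, M. 2008. On the conditional independence implication problem: a lattice-theoretic approach. In *UAI*. arXiv:0810.5717.

Paige, R., and Tarjan, R. E. 1987. Three partition refinement algorithms. *SIAM J. Comput.* 16(6):973–989.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

Sagiv, Y.; Delobel, C.; Parker Jr., D. S.; and Fagin, R. 1981. An equivalence between relational database dependencies and a fragment of propositional logic. *J. ACM* 28(3):435–453.
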